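# Intrinsic Dimension Determines the Largest Quantum Speedup in Geometric Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms have been proposed for extracting dimension, curvature and diffusion coordinates from point clouds, in the hope that a low-dimensional structure permits an exponential speedup. We determine the largest speedup that such data allow, measured in queries. Consider any task that does not depend on the order in which the points are stored, with coherent access to coordinates and neighbor lists. If the data have intrinsic dimension $d$, every quantum algorithm with $T$ queries can be simulated with $O(T^{d+2})$ classical queries. The exponent $d+2$ is optimal for every $d$: sampling a diffusion mode from the power spectrum of a signal on $N$ points takes $\Theta(N^{1/(d+2)})$ quantum and $\Theta(N)$ classical queries. A polynomial simulation persists for noisy data with coherent access to a dense diffusion operator. More generally, a family of bounded-degree neighbor graphs permits superpolynomial speedups exactly when its balls grow superpolynomially. For evenly spaced points in fixed dimension, nonnegative Ricci curvature therefore excludes such speedups, whereas the hyperbolic plane permits exponential ones.

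## I. Introduction

The *manifold hypothesis* holds that high-dimensional data concentrate near a manifold of small *intrinsic dimension* [1]. Methods built on it usually connect each point to its neighbors and then read geometry from the resulting graph. Diffusion maps use its spectrum [2], and estimators of *scalar curvature* use the volumes of its balls [3].

Quantum algorithms for *topological data analysis* [4] have met complexity-theoretic obstacles [5], which has drawn attention to *geometric data analysis* (GDA). There are quantum proposals for diffusion maps [6, 7] and for geodesics [8]. Nghiem, Do, Wei and Phan [9] gave an algorithm for local dimension and curvature and reported an exponential speedup over a classical pipeline. They identified low intrinsic dimension as its most favorable regime, and proposed GDA as a broad source of quantum advantage. This raises a question about all algorithms at once: *how large can a quantum speedup be on data of intrinsic dimension $d$?*

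Existing limitations do not answer it. Dequantization in the style of Tang [10] concerns low-rank linear algebra. Symmetry bounds the speedup for unordered lists of records and for adjacency matrices [11–13], and Huang, Li, Ye and Zheng recently found the optimal exponents in those models [14]. These arguments confine the computation to a small random sample, which an algorithm with neighbor lists leaves in one step. Neighbor lists can indeed give exponential speedups [13, 15]. The closest result for lists is due to Peng and Wu [16], who simulate property testers with a constant number of queries. They note that their method gives no meaningful bound when that number grows.

In this work we show that the answer is the power $d+2$. A classical algorithm can reproduce the output of a $T$-query quantum algorithm after exploring $O(T^2)$ random balls of radius $2T$. This holds for every dataset, so the possible speedup is controlled by the volume of balls, the same quantity from which dimension and curvature are estimated. A quantum algorithm that combines search with walking attains the bound.

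Section II sets up the model and presents the classical simulation, and Section III gives the matching quantum algorithm. Section IV treats diffusion operators, curvature and data outside the manifold hypothesis. The proofs are in the Appendices.

## II. Classical Algorithm

We begin with the access model. Let $V$ be a finite index set, divided into a constant number $s$ of known *classes*. Usually $V$ is a single class of $N$ points $\mathbf x_v\in\mathbb R^m$. A marked point, such as the point at which curvature is wanted, is a class of its own. A dataset $X$ consists of:

1. **Neighbor lists** $\nu:V\times[k]\to V$. They need not be symmetric, and a short list is padded with $v$ itself.
2. **A table** $F$ on $V\times V$, whose entries are bit strings of any fixed length. In the *record model*, $F(u,v)$ is the pair of records of $u$ and $v$, where a record holds the coordinates and any other attributes of a point. In general $F$ may also hold distances in an arbitrary metric.
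3. Optionally, **an amplitude-encoded state** $\psi\in\mathbb C^{V\times V}$, where $\psi(u,v)$ is a known function of $F(u,v)$. An example is the state proportional to $\sum_{u,v}\|\mathbf x_u-\mathbf x_v\|\,|u,v\rangle$ used in [9], with its normalization stored in the table.

Put $V_\perp=V\cup\{\perp\}$. Let $\tau_v$ exchange $\perp$ and $v$, with $\tau_\perp=I$. A *quantum query* is a possibly controlled application of one of

$$
|v,y,a\rangle\mapsto|v,\tau_{\nu(v,a)}y,a\rangle,\qquad
|u,v,z\rangle\mapsto|u,v,z\oplus F(u,v)\rangle,\qquad
I-2|\chi\rangle\langle\chi|, \tag{II.1}
$$

where $|\chi\rangle=(|{\perp},{\perp}\rangle-|\psi\rangle)/\sqrt2$. The first two act trivially when an argument of $\nu$ or $F$ is $\perp$. The first is equivalent to the usual adjacency-list oracle up to a factor of two in queries. The third prepares and unprepares $|\psi\rangle$. A *classical query* reads one value of $\nu$ or $F$, or draws one pair from $|\psi|^2$. Other computation is free in both models.

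A *relabeling* is a permutation $\pi$ of $V$ that preserves each class. It produces the dataset $X^\pi$ with

$$
\nu^\pi(i,a)=\pi^{-1}\nu(\pi i,a),\qquad F^\pi(i,j)=F(\pi i,\pi j),\qquad \psi^\pi(i,j)=\psi(\pi i,\pi j).
$$

A task is *invariant* if relabeling changes neither its promise nor its correct answers. Any question about a point cloud as a set is invariant, including questions about dimension, curvature, geodesic distances, spectra and homology.

Let $B_r(S)$ be the set reachable from $S\subseteq V$ in at most $r$ steps along the lists.

**Definition II.1.** A dataset has *intrinsic dimension at most $d$*, with constant $C$, if

$$
|B_r(v)|\le Cr^d\qquad\text{for all } v\in V,\ r\ge1. \tag{II.2}
$$

For random samples from a compact $d$-manifold, the $k$-nearest-neighbor lists satisfy (II.2) with $C=O(k)$ with high probability, once $k$ exceeds a constant multiple of $\log N$ (Appendix E).

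The simulation rests on three ideas.

- **A random relabeling can be stored in a small quantum database.** This is the compressed permutation oracle [17–19], which was also the starting point of [14]. Neighbor lists force us to use it in both directions, because their answers are themselves indices.
- **Every nonlocal operation can be replaced by an exchange of particles.** The database acquires unrelated points only through a reflection involving the uniform superposition. We replace each reflection by permutations within a pool of $O(T)$ registers prepared in advance, adapting the reflection-from-copies technique of [20, 21]. What remains is a system of $O(T^2)$ particles that can reach new points only along neighbor lists.
- **Such a system can be sampled by following one trajectory.** We use gate-by-gate sampling [22]. The trajectory travels at most $T$ steps, and the amplitudes that guide it depend on data at most $T$ steps farther away.

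Appendix B gives the construction. It proves our main result.

**Theorem II.1.** *Let $\mathcal A$ be a quantum algorithm with $T\ge1$ queries, and let $0<\epsilon<1$. There is a classical algorithm that, on every dataset $X$, draws a set $S$ of $O(T^2/\epsilon^2)$ seeds and reads the lists and the table only on $B_{2T}(S)$. Its output is within total variation distance $\epsilon$ of the output of $\mathcal A$ on a uniformly random relabeling of $X$.*

*In the record model, under (II.2), it makes*

$$
O\!\left(2^dCk\,T^{d+2}/\epsilon^2\right)
$$

*queries. The implied constants depend only on $s$.*

Write $R$ and $Q$ for bounded-error randomized and quantum query complexity. For fixed $d$, $C$ and $k$, every invariant decision problem in the record model thus satisfies

$$
R=O(Q^{d+2}).
$$

The theorem applies equally to estimation and sampling. It also covers tasks that return a point, such as anomaly detection. For these, append the original index $v$ to the record of $v$ and let $\mathcal A$ finish by reading it.

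## III. Quantum Algorithm

The simulation pays $T^2$ for its seeds and $T^d$ for each ball. We now show that a quantum algorithm can exploit both factors together.

Suppose we want the point at a prescribed location in a shuffled cloud. About $r^d$ points lie within $r$ steps of it. Amplitude amplification finds one of them, and the lists lead from there to the target. The cost is

$$
O\!\left(\sqrt{N/r^d}+r\right),
$$

which is $O(N^{1/(d+2)})$ for the best $r$. This is a quantum version of jump-and-walk point location [23]. It can be run on a superposition of locations and then reversed, so it gives coherent access to the whole cloud by position.

For a concrete task, take $V=\mathbb Z_L^d$ and $N=L^d$. Place the points on a flat torus,

$$
\mathbf x_v=\big(\cos(2\pi v_a/L),\ \sin(2\pi v_a/L)\big)_{a=1}^d\in\mathbb R^{2d}.
$$

The list of $v$ holds its $2d$ nearest neighbors $v\pm e_a$ in a fixed order, so (II.2) holds with $C=3^d$. The record of $v$ holds $\mathbf x_v$ and an unknown signal $f(v)\in\{\pm1\}$. The functions

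$$
\phi_\omega(v)=N^{-1/2}\big[\cos(2\pi\,\omega\cdot v/L)+\sin(2\pi\,\omega\cdot v/L)\big],\qquad \omega\in\mathbb Z_L^d,
$$

form an orthonormal eigenbasis for every diffusion operator on this cloud whose kernel depends only on distance. *Spectral sampling* is the following task: given any relabeling of the dataset, output $\omega$ with probability $\langle\phi_\omega,f\rangle^2/N$.

**Theorem III.1.** *Fix an integer $d\ge1$. The following hold on these datasets.*

*(a) Spectral sampling can be done exactly with $O(N^{1/(d+2)})$ quantum queries. It requires $\Omega(N)$ classical queries at total variation error $\epsilon_0$, where $\epsilon_0>0$ is an absolute constant.*

*(b) For every $\gamma>0$, some invariant decision problem has $Q=O(N^{1/(d+2)})$ and $R=\Omega(N^{1-\gamma})$.*

The proof is in Appendix C. Part (a) shows that the bound $O(T^{d+2})$ is tight up to a constant factor. Combined with Theorem II.1, it also shows that the quantum complexity of spectral sampling at error $\epsilon_0/2$ is $\Theta(N^{1/(d+2)})$. Part (b) shows that the exponent cannot be lowered for decision problems either.

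## IV. Discussion

We now apply the simulation to other forms of access and to other geometries. Table I collects the bounds.

| Access to the data | Classical queries needed to simulate $T$ quantum queries |
|---|---|
| Records and neighbor lists | $O(T^{d+2})$, optimal |
| Single coordinates and neighbor lists | $O(T^{d+4})$ |
| Distances in an arbitrary metric and neighbor lists | $O(T^{2d+4})$ |
| Records and rows of a diffusion operator | $O(T^{d+6})$ |

**Table I. Simulation cost in intrinsic dimension $d$.** The parameters $d,C,k,\epsilon$ are fixed. No bound depends on $N$ or $m$.

**Consequences for earlier proposals.** The algorithm of [9] accesses the data through the amplitude-encoded distances and the coordinates of the points it identifies. It uses no lists, so its balls are single points. Suppose it succeeds with $T$ such accesses on a family of datasets closed under relabeling. Then $O(T^2)$ classical samples and records also suffice. Its comparison with an $O(N^3)$ classical pipeline therefore does not establish an exponential separation in data access. Theorem II.1 shows that, in fixed dimension, neither a precomputed neighbor graph nor a different algorithm changes this conclusion.

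**Ambient dimension and metric data.** If a query reveals only one coordinate, make the $m$ axes a further class with trivial lists, and let $F(v,a)$ be coordinate $a$ of $\mathbf x_v$. Euclidean geometry is invariant under permutations of the axes. The simulation reads $O(T^2)$ coordinates of each of $O(T^{d+2})$ points, so there is no exponential query advantage in $m$ either. If only pairwise distances are available, it reads all distances among the explored points. This gives the second and third rows of Table I.

**Diffusion operators and noise.** In diffusion maps a point may have polynomially many neighbors, which would make $k$ and $C$ large. Quantum-walk algorithms then use the rows of a stochastic matrix $P$ in place of lists, through the oracle

$$
\sum_v|v\rangle\langle v|\otimes\big(I-2|\chi_v\rangle\langle\chi_v|\big),\qquad
|\chi_v\rangle=\frac1{\sqrt2}\Big(|{\perp}\rangle-\sum_u\sqrt{P(v,u)}\,|u\rangle\Big). \tag{IV.1}
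$$

It acts trivially when $v=\perp$. The classical counterpart draws $u$ from $P(v,\cdot)$. We assume that the entries of $P$ are multiples of $1/H$ for some integer $H$, whose size will not matter. We also assume that $P(v,u)$ is a known function of the two records. For a normalized kernel, this amounts to storing the row sums in the records.

**Theorem IV.1.** *In the record model, replace the lists by the oracle (IV.1), and define balls using the edges with $P(v,u)>0$. Suppose that, for some $\mathcal N$,*

$$
P(v,u)\le1/\mathcal N\quad\text{and}\quad|B_r(v)|\le C\mathcal Nr^d\qquad\text{for all }u,v\text{ and }r\ge1 .
$$

*Then the output of a $T$-query quantum algorithm on a random relabeling can be sampled within total variation distance $\epsilon$ using $O(T^{d+6})$ classical queries. The constant depends only on $C,d,s,\epsilon$.*

Appendix D contains the proof. The bound is independent of the neighborhood size $\mathcal N$. Appendix E verifies the hypothesis for truncated Gaussian kernels on manifold samples, even when every point is displaced arbitrarily by up to a quarter of the bandwidth.

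**Beyond the manifold hypothesis.** Reference [9] closes by asking about unions of manifolds and more general data. Without $\psi$, the seeds in a large class are uniform, so only the average ball volume matters. If a fraction $w_j$ of the points satisfies (II.2) with exponent $d_j$, the expected cost is $O(\sum_jw_jT^{d_j+2})$, plus the cost of the ball around any marked point. For arbitrary graphs we obtain a characterization, proved in Appendix C.

**Theorem IV.2.** *Let $\mathcal G$ be a family of neighbor graphs with fixed list length $k$, and let $\mathcal V(r)$ be the largest size of a radius-$r$ ball in $\mathcal G$. Consider invariant decision problems on datasets with a graph from $\mathcal G$, arbitrary records and one marked point.*

*(a) Every such problem satisfies $R=O\big(Q^2\,\mathcal V(6Q)\big)$.*

*(b) For every $\gamma>0$ and $r\ge1$, one of them has $Q=O_\gamma(r)$ and $R=\Omega_\gamma\big(\mathcal V(r)^{1-\gamma}\big)$.*

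*Hence a single polynomial in $Q$ bounds $R$ for all these problems if and only if $\mathcal V$ is polynomially bounded.*

**The role of curvature.** Take points at mutual distance at least $h$ on a complete $d$-manifold with $\mathrm{Ric}\ge-(d-1)\kappa^2$, and suppose that listed neighbors are within distance $O(h)$. Appendix E bounds their ball growth, and Theorem IV.2 then gives

$$
R=O\!\left(Q^{d+2}\,e^{O(\kappa hQ)}\right).
$$

For such data in fixed dimension, a superpolynomial speedup requires negative curvature. It does occur on nets in the hyperbolic plane, where $\mathcal V(r)=e^{\Omega(r)}$ and Theorem IV.2(b) gives an exponential separation.

## V. Conclusion

On data of intrinsic dimension $d$, the largest quantum query speedup is exactly the power $d+2$. Low dimension therefore limits quantum advantage. Exponential query speedups on sparse neighbor graphs require balls that grow superpolynomially, as they can under negative curvature or when the dimension increases with the size of the data. The available polynomial speedups can nevertheless far exceed the quadratic speedup of search.

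Our results concern access to the data. The simulation may spend exponential time processing the few records it reads, so it does not exclude a computational advantage on those records. It also requires that the storage order carry no promised geometric information. Finally, we have not determined the optimal exponent for the diffusion oracle of Theorem IV.1.

## Appendix A: Compressed permutations, pools and gate-by-gate sampling

### 1. Compressed permutations

For a permutation $\pi$ of $[n]$, a *forward call* and an *inverse call* are

$$
|i,y\rangle\mapsto|i,\tau_{\pi(i)}y\rangle,\qquad |i,y\rangle\mapsto|\tau_{\pi^{-1}(y)}i,y\rangle. \tag{A.1}
$$

The compressed oracle replaces $\pi$ by a register whose basis states are partial injections $D$ of $[n]$, called *databases*. The register is initially empty.

Fix $i$. The database space is an orthogonal sum of blocks, one for each $D$ undefined at $i$. This block is spanned by $|D\rangle$ and the states $|D\cup\{i\mapsto y\}\rangle$ with $y\notin\operatorname{im}D$. On it, the *compression* is $\mathsf C_i=I-2|\eta_D\rangle\langle\eta_D|$, where

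$$
|\eta_D\rangle=\frac1{\sqrt2}\Big(|D\rangle-\frac1{\sqrt{n-|D|}}\sum_{y\notin\operatorname{im}D}|D\cup\{i\mapsto y\}\rangle\Big). \tag{A.2}
$$

The *lookup* $\mathsf L_i$ applies $\tau_{D(i)}$ to the target register if $D(i)$ is defined, and otherwise does nothing. A compressed forward call is $\mathsf C_i\mathsf L_i\mathsf C_i$, controlled on $i$. A compressed inverse call is defined in the same way with domain and image exchanged.

**Lemma A.1** (Carolan and Majenz [19, Corollary 4.3]). *Let $n\ge3$ and $3q-1\le n$. For an algorithm with $q$ forward and inverse calls, replacing a uniformly random permutation by the compressed oracle changes the acceptance probability by at most*

$$
\frac{120q}{\sqrt{n-q+1}}+\frac{q(q+1)}{n-2q+1}.
$$

For $n\ge100q^2$ this is at most $122q/\sqrt n$. The lemma also covers controlled calls. To switch a call off, give it a dummy input and a dummy target in the uniform superposition over $[n]\cup\{\perp\}$. Both oracles then act as the identity.

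### 2. Reflections from a pool

The next lemma adapts reflection from copies [20, 21]. We need one fixed supply of copies to serve for many different restrictions of the copied state.

Let $\Omega$ be finite, let $\eta\in\mathbb C^\Omega$ be a unit vector, and let $A\subseteq\Omega$. Put $w=\|1_A\eta\|^2$, assume $w>0$, and put $\xi=1_A\eta/\sqrt w$. Take a *slot* register and a *pool* of $M$ registers, all with basis $\Omega$.

Define $W_A$ on basis states as follows. If the slot is outside $A$, do nothing. Otherwise let $G$ be the set of pool registers with values in $A$, and apply $I-2\Pi_G$. Here $\Pi_G$ is the average of all permutations of the slot and the registers in $G$.

**Lemma A.2.** *The operator $W_A$ is unitary. As an operator on the slot,*

$$
\Big\|\langle\eta^{\otimes M}|W_A|\eta^{\otimes M}\rangle-\big(I-2|\xi\rangle\langle\xi|\big)\Big\|\le2\,\mathbb E\frac1{g+1}\le\frac2{(M+1)w},
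$$

*where $g$ is binomial with parameters $M$ and $w$.*

**Proof.** The permutations preserve $G$ and keep the slot in $A$. Since $\Pi_G$ is an orthogonal projector, $W_A$ is a direct sum of reflections and an identity.

Both operators in the statement are the identity on slot values outside $A$, so consider a slot in $\mathbb C^A$. The component of $\eta^{\otimes M}$ with a given $G$ of size $g$ has squared norm $w^g(1-w)^{M-g}$. In this component the registers of $G$ are in the state $\xi^{\otimes g}$.

Between two copies of $\xi^{\otimes g}$, a permutation that fixes the slot gives $1_A$, and every other permutation gives $|\xi\rangle\langle\xi|$. A fraction $1/(g+1)$ of the permutations fix the slot. Hence

$$
\langle\xi^{\otimes g}|\Pi_G|\xi^{\otimes g}\rangle=|\xi\rangle\langle\xi|+\frac{1_A-|\xi\rangle\langle\xi|}{g+1}.
$$

Summing over $G$ gives the first inequality. The second follows from

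$$
\mathbb E\frac1{g+1}=\frac{1-(1-w)^{M+1}}{(M+1)w}.\qquad\blacksquare
$$

### 3. Gate-by-gate sampling

Let $\Phi_\ell=U_\ell\cdots U_1\Phi_0$. Suppose that each unitary $U_\ell$ is block diagonal for some partition of the basis states, which we call *configurations*.

**Lemma A.3** (after Bravyi, Gosset and Liu [22]). *Draw $z_0$ from $|\Phi_0|^2$. Given $z_{\ell-1}$, draw $z_\ell$ from the block of $U_\ell$ containing $z_{\ell-1}$, with probability proportional to $|\Phi_\ell(z_\ell)|^2$. Then $z_\ell$ has distribution $|\Phi_\ell|^2$.*

**Proof.** Each block of $U_\ell$ has the same total weight under $|\Phi_{\ell-1}|^2$ and $|\Phi_\ell|^2$. The claim follows by induction. $\blacksquare$

We compute the required amplitudes by the recursion

$$
\Phi_\ell(z)=\sum_{z'\text{ in the block of }z}U_\ell(z,z')\,\Phi_{\ell-1}(z'). \tag{A.3}
$$

Every configuration that this procedure examines is joined to $z_0$ by a chain of moves within blocks. The chain runs forward through the circuit and then backward, so *it uses each gate at most twice*.

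## Appendix B: A pipeline for the classical simulation

This appendix proves Theorem II.1. Defer the measurements of $\mathcal A$ to the end, fix $X$, and put

$$
q=8T,\qquad n_0=\lceil(250sq/\epsilon)^2\rceil,\qquad M=\lceil100sq/\epsilon\rceil .
$$

**Step 1: Separate the data from the relabeling.**
Set $\pi(\perp)=\perp$. Each oracle (II.1) for $X^\pi$ is the oracle for $X$, conjugated by $\pi$ on its two index registers.

Add two *point registers*, initially $\perp$. A forward call followed by an inverse call maps

$$
|i,\perp\rangle\mapsto|i,\pi i\rangle\mapsto|{\perp},\pi i\rangle ,
$$

where the first register belongs to $\mathcal A$ and the second is a point register. To answer a query, move both indices in this way, apply the oracle for $X$ to the point registers, and reverse the moves. This reproduces $\mathcal A$ on $X^\pi$ exactly, with $T$ queries to $X$ and $q$ calls.

Each call is a product of $s$ controlled calls, one to the permutation of each class. These $s$ permutations are independent and uniform.

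**Step 2: Compress the relabeling.**
Call a class *small* if it has fewer than $n_0$ elements. For each small class, sample its permutation classically and build it into the circuit. For every other class, use a compressed oracle.

Apply Lemma A.1 to one class at a time, regarding the rest of the circuit as the distinguishing algorithm. The output distribution changes in total variation by at most $122sq/\sqrt{n_0}<\epsilon/2$.

From now on, condition on the permutations of the small classes, and write $\Psi$ for the final state of the circuit. Each compression changes the size of a database by at most one. All databases occurring in this circuit therefore have size at most $2q$.

**Step 3: Replace the nonlocal reflections.**
We give a fresh pool of $M$ registers to each compression in a forward call and to each query to $\psi$. There are at most $2sq+T\le3sq$ such gates. Their controls are retained. The compressions in inverse calls are left unchanged.

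For a query to $\psi$, use Lemma A.2 with $\Omega=A=V_\perp^2$ and $\eta=\chi$. The slot is the pair of point registers, and the error is at most $2/M$.

For a compression in a class $V_c$ of size $n$, take $\Omega=V_c\cup\{\perp\}$ and

$$
|\eta\rangle=\frac1{\sqrt2}\Big(|{\perp}\rangle-\frac1{\sqrt n}\sum_{y\in V_c}|y\rangle\Big).
$$

On the block indexed by $i$ and $D$, put $A=\Omega\setminus\operatorname{im}D$. Identify $|D\rangle$ with slot value $\perp$ and $|D\cup\{i\mapsto y\}\rangle$ with slot value $y$, and apply $W_A$. The slot stays in $A$, so the database stays injective.

Here $w\ge1/2$. Put $\beta=\sqrt{1-|D|/n}$. The angle between $\xi$ and the vector $\eta_D$ of (A.2) has tangent $(1-\beta)/(1+\beta)\le|D|/n$. Thus, on this block,

$$
\big\|\langle\eta^{\otimes M}|W_A|\eta^{\otimes M}\rangle-\mathsf C_i\big\|\le\frac4M+\frac{2|D|}n .
$$

Let $\Phi$ be the final state of the new circuit. Let $\Psi'$ be its partial inner product with the initial state of all the pools. Each pool is used only once, so $\Psi'$ arises from the circuit of Step 2 by replacing each of the above reflections with the contraction $\langle\eta^{\otimes M}|W_A|\eta^{\otimes M}\rangle$.

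Telescope the difference, keeping the gates of Step 2 before each error term and the contractions after it. This gives

$$
\|\Psi'-\Psi\|\le\delta:=3sq\Big(\frac4M+\frac{4q}{n_0}\Big)<\frac\epsilon4 .
$$

For the projector $E$ onto any set of outputs,

$$
\|E\Phi\|^2\ge\|E\Psi'\|^2\ge\|E\Psi\|^2-2\delta . \tag{B.1}
$$

This step therefore changes the output distribution by at most $2\delta<\epsilon/2$.

**Step 4: Identify the gates that reach new points.**
Define the *support* of a configuration as the set of all elements of $V$ that lie in a small class, in a point register, in a pool, or in the image of a database. The registers of $\mathcal A$ and the domains of the databases are not counted.

Every gate other than a list query preserves the support:

- The gates of $\mathcal A$, the table queries, the inverse lookups and the inverse calls for small classes change only registers of $\mathcal A$.
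- A forward call for a small class exchanges $\perp$ with an element of that class.
- A forward lookup exchanges $\perp$ with an element that remains in the image of the database.
- An inverse compression at $y$ changes only the database entry with image $y$, and $y$ remains in a point register.
- A pool gate permutes values among locations that are all counted.

For these gates, take the blocks to be the sets of configurations with a given support. Only table queries depend on $X$. On each block, they depend only on $F$ restricted to pairs from the support.

A list query is an involution $z\mapsto z'$ on configurations, and we take its orbits as blocks. Finding $z'$ needs at most one value $\nu(v,a)$, with $v$ in the support of $z$. Moreover,

$$
\operatorname{supp}z'\subseteq B_1(\operatorname{supp}z). \tag{B.2}
$$

**Step 5: Sample the output.**
The initial state is a product state. To draw $z_0$, leave each pool register blank with probability $1/2$. Otherwise fill it with a uniform element of its class or with a sample from $|\psi|^2$, as appropriate. The seeds are $S=\operatorname{supp}z_0$, and

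$$
|S|\le sn_0+6sqM=O(T^2/\epsilon^2).
$$

Now run the procedure of Lemma A.3. The circuit has at most $T$ list queries, and every chain from $z_0$ uses each of them at most twice. By (B.2), all examined configurations have support inside $B_{2T}(S)$.

Step 4 shows that their blocks and the required matrix entries are determined by the data on this set. The same holds for their initial amplitudes, because $F(u,v)$ determines $\psi(u,v)$. We can therefore sample the output of $\Phi$ exactly, and the total error is less than $\epsilon$.

In the record model, reading $B_{2T}(S)$ costs at most $(k+1)|B_{2T}(S)|$ queries. Under (II.2) this is at most $(k+1)C(2T)^d|S|$. Drawing the seeds uses at most $TM$ samples from $|\psi|^2$. $\blacksquare$

## Appendix C: Quantum access by position and classical lower bounds

### 1. Reading a signal at a prescribed point

**Lemma C.1.** *Fix a neighbor graph on $N$ distinct points $\mathbf x_v$, with records $(\mathbf x_v,f(v))$ and unknown signs $f$. Suppose that every point can be reached in at most $r$ steps from at least $b$ points. Given any relabeling of the dataset, the map $|v\rangle\mapsto f(v)|v\rangle$ on the original labels can be implemented exactly with $O(\sqrt{N/b}+r)$ queries.*

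**Proof.** For each $v$, fix a set $A_v$ of exactly $b$ points, together with a path of length at most $r$ from each of them to $v$. Since records identify points, two queries test coherently whether an index denotes a member of $A_v$.

The fraction of such indices is known to be $b/N$. Exact amplitude amplification [24, Theorem 4] therefore produces a state supported on them, using $O(\sqrt{N/b})$ tests. The number of tests does not depend on $v$, so the search can be controlled on $v$.

Read the record of the point found, and follow its fixed path with $r$ controlled list queries into fresh registers. Read the record at the end of the path and apply the phase $f(v)$. For a given $v$ this phase is the same in every branch. Reversing all the other operations therefore restores the workspace exactly. $\blacksquare$

On the torus, take $r=\lceil N^{1/(d+2)}\rceil$, which is less than $L$ for large $L$. The points $v+u$ with $0\le u_a\le\lfloor r/d\rfloor$ for every $a$ are within $r$ steps of $v$. We may thus take $b\ge(r/d)^d$, and the lemma costs $O(N^{1/(d+2)})$ queries.

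Apply it to the uniform superposition and measure in the basis $\{\phi_\omega\}$. This performs spectral sampling exactly, which proves the upper bound in Theorem III.1(a).

### 2. Classical complexity of spectral sampling

Aaronson and Chen proved a linear lower bound for Fourier sampling on the Boolean cube [25]. We use the same principle, that unread signs smooth the sampled coefficient. The only properties of the basis that we need are that it is real and orthonormal and that $|\phi_\omega(v)|\le\sqrt{2/N}$. Set

$$
c=\frac{e^{-25}}{\sqrt{2\pi}},\qquad t=\sqrt{c/2},\qquad\epsilon_0=ct/4 .
$$

Choose $f$ uniformly at random. Write $Y_\omega=\langle\phi_\omega,f\rangle$, and let $Y$ be this coefficient at the sampled $\omega$.

For an exact sampler, the Berry–Esseen theorem gives

$$
\Pr[|Y|\le t]=\frac1N\sum_\omega\mathbb E\big[Y_\omega^2\,1_{|Y_\omega|\le t}\big]\le t^3+o(1). \tag{C.1}
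$$

Also $\mathbb EY^2=N^{-1}\sum_\omega\mathbb EY_\omega^4\le3$, so $\Pr[|Y|>4]\le3/16$.

Suppose that a classical algorithm makes at most $N/8$ queries and has error at most $\epsilon_0$ for every $f$. Its joint distribution of $(f,\omega)$ is then within $\epsilon_0$ of the exact one. In particular, it has $\Pr[|Y|>4]\le1/4$.

The algorithm sees at most $N/4$ signs. Condition on its random choices and on the answers it receives. Then $Y=\alpha+Z$, where $\alpha$ is fixed and $Z$ is a weighted sum of independent unread signs. The variance of $Z$ lies in $[1/2,1]$.

Since $Z$ is symmetric, $|\alpha|>4$ implies $|Y|>4$ with conditional probability at least $1/2$. Hence $\Pr[|\alpha|\le4]\ge1/2$. A centered Gaussian with variance in $[1/2,1]$ has density at least $c$ on $[-5,5]$. A second use of Berry–Esseen, with uniform error $O(N^{-1/2})$, gives

$$
\Pr[|Y|\le t]\ge ct-o(1).
$$

By (C.1), the same probability is at most $t^3+\epsilon_0+o(1)=3ct/4+o(1)$. This is a contradiction for large $N$, which proves Theorem III.1(a). $\blacksquare$

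### 3. Decision problems

We use the following published separation. Related encodings of it into symmetric problems appear in [13, 14].

**Lemma C.2** ([26, 27]). *For every $\gamma>0$ and every $n$, there is a partial Boolean function of $n$ signs with quantum query complexity $O_\gamma(1)$ and randomized query complexity $\Omega_\gamma(n^{1-\gamma})$.*

**Proof of Theorem III.1(b).** Ask for the value of this function on the signal $f$, indexed by position on the torus. The task is invariant because positions are stored in the records. Lemma C.1, with a controlled phase where needed, answers each quantum query to $f$ at cost $O(N^{1/(d+2)})$. A classical query to the dataset reveals at most two signs, so the classical lower bound transfers. $\blacksquare$

**Proof of Theorem IV.2.** For (a), take the majority of three runs of an optimal quantum algorithm. This uses $T=3Q$ queries and has error at most $7/27$. Apply Theorem II.1 with $\epsilon=2/27$.

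For (b), choose a graph in $\mathcal G$ and a point $v$ with $|B_r(v)|=\mathcal V(r)$, and mark $v$. Give the points distinct identifying records, and place the input of Lemma C.2 on $B_r(v)$. Any sign can be read coherently in $O(r)$ queries by following a fixed path from the marked point and then reversing it. The classical lower bound transfers as before.

If $\mathcal V$ is polynomially bounded, (a) bounds $R$ by a polynomial in $Q$. Conversely, such a polynomial bound and (b) with $\gamma=1/2$ bound $\mathcal V$ by a polynomial. $\blacksquare$

## Appendix D: Classical simulation with a diffusion operator

We prove Theorem IV.1. Carry out Steps 1–3 of Appendix B with error $\epsilon/3$. It remains to handle the oracle (IV.1). Each use of it will receive one pool that is *shared by all rows*, so that nearby rows draw on the same few points.

**Step 1: Write each row as a uniform state.**
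Put $h(v,u)=HP(v,u)$ and $h(v,\perp)=H$. Let

$$
\Omega=V_\perp\times[H],\qquad A_v=\{(y,t)\in\Omega:t\le h(v,y)\}.
$$

Every $A_v$ has exactly $2H$ elements. Add a height register in the state $|1\rangle$.

Controlled on $(v,y)$, let a unitary $J$ map $|1\rangle$ to the uniform superposition over $t\le h(v,y)$, with a minus sign when $y\ne\perp$. If $h(v,y)=0$, let it do nothing. Then $J$ maps $|\chi_v\rangle|1\rangle$ to the uniform state on $A_v$. The oracle is therefore implemented by $J$, the reflection about this uniform state, and $J^\dagger$. The gate $J$ depends only on the records of $v$ and $y$.

**Step 2: Introduce the pools.**
Put $\lambda=6T/\epsilon$. For each use of (IV.1), create a *kernel pool* whose size is an independent Poisson variable of mean $\lambda(|V|+1)$. Each register starts in the uniform state on $\Omega$. Replace the reflection by $W_{A_v}$, controlled on $v$.

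In Lemma A.2 we have $w=2/(|V|+1)$ for every $v$. After averaging over the pool size, $g$ is Poisson with mean $2\lambda$, and so $2\,\mathbb E[1/(g+1)]\le1/\lambda$. The argument leading to (B.1) bounds the additional output error by $2T/\lambda=\epsilon/3$.

In the initial configuration $z_0$, each kernel pool is an independent Poisson process on $\Omega$, with intensity $\lambda/H$ per element.

**Step 3: Locate the registers that matter.**
Define the support as before, but without counting the kernel pools, and let $S=\operatorname{supp}z_0$. For the gates $W_{A_v}$ of Step 2, take the orbits of their permutations as blocks. Call a move in such a block a *kernel move*. For all other gates, a block consists of the configurations with a given support and given contents of the kernel pools.

Set $E_0=S$. Obtain $E_{j+1}$ from $E_j$ by adding every $u\in V$ for which some kernel pool initially contains an element $(u,t)\in A_v$ with $v\in E_j$. For $j\ge1$, call a kernel-pool register *$j$-active* if its initial value lies in $\bigcup_{v\in E_{j-1}}A_v$. No register is $0$-active.

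We claim that after any chain from $z_0$ with $j$ kernel moves:

- every kernel-pool register that is not $j$-active holds its initial value;
- the support and all points held in $j$-active registers lie in $E_j$.

This holds for $j=0$ and is preserved by moves other than kernel moves. The next kernel move has a control $v\in E_j$. It involves only the slot and the registers whose current values lie in $A_v$. Each such register is either $j$-active already or still holds its initial value, in which case it is $(j+1)$-active. All points in the slot and in $(j+1)$-active registers lie in $E_{j+1}$. This proves the claim.

Put $E=E_{2T}$. The sampler of Lemma A.3 thus needs only the records on $E$ and the initial pool values in $\bigcup_{v\in E}A_v$. The other registers are never moved and contribute a common factor to all amplitudes. The circuit is symmetric in the registers of each pool, so their order is irrelevant.

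**Step 4: Generate these registers when needed.**
Process the points of $E$ in breadth-first order. At $v$, for each kernel pool, draw a Poisson number of uniform elements of $A_v$, with mean $2\lambda$. To draw one, take $y=\perp$ with probability $1/2$, and otherwise sample $y$ from $P(v,\cdot)$ and read its record. Then choose $t$ uniformly from $[h(v,y)]$.

Discard the elements that lie in $A_{v'}$ for some previously processed $v'$. This test uses only records already read. A Poisson process is independent on disjoint regions, and each new region is determined by what has already been revealed. The procedure therefore generates the required pool values with the correct distribution. Its expected cost is $O(T\lambda)$ queries per processed point.

**Step 5: Count the queries.**
We have $E\subseteq B_{2T}(S)$. A point $u\notin S$ can enter $E$ only if some kernel pool contains $(u,t)$ with $t\le H/\mathcal N$. This event is independent of $S$ and has probability at most $T\lambda/\mathcal N$. Hence

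$$
\mathbb E\big[\,|E|\ \big|\ S\,\big]\le|S|\Big(1+C\mathcal N(2T)^d\,\frac{T\lambda}{\mathcal N}\Big)=O(T^{d+4}).
$$

The draws made at a point are independent of the decision to process it. The expected total cost is therefore $O(T^{d+4}\cdot T\lambda)=O(T^{d+6})$. Stop the simulation if it exceeds $3/\epsilon$ times this bound. By Markov's inequality, this adds at most $\epsilon/3$ to the error. $\blacksquare$

## Appendix E: A derivation of the ball-growth bounds

### 1. Random samples

Let $\mu$ be a probability measure on $\mathbb R^m$. Assume that every ball of radius $\rho$ centered in its support has measure at most $b\rho^d$, and at least $a\rho^d$ when $\rho\le1$. This holds for any density bounded above and away from zero on a compact smooth $d$-dimensional submanifold.

Draw $\mathbf y_1,\dots,\mathbf y_N$ independently from $\mu$. Let $\sigma\le1$ satisfy $N\sigma^d\ge c_1\log N$, where $c_1$ is a sufficiently large constant depending on $a,b,d$. With probability at least $1-1/N$, for all $i$ and all $\rho\ge\sigma$,

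$$
\#\{j:\|\mathbf y_j-\mathbf y_i\|\le\sigma/2\}\ge\tfrac12aN(\sigma/2)^d,\qquad
\#\{j:\|\mathbf y_j-\mathbf y_i\|\le\rho\}=O(N\rho^d). \tag{E.1}
$$

To see this, condition on $\mathbf y_i$ and apply Chernoff's bound at the radii $\sigma/2,\sigma,2\sigma,\dots$. Only $O(\log N)$ radii occur before the upper bound becomes trivial. Take a union bound over these radii and over $i$, and round any other radius upward.

**Nearest neighbors.** Choose $\sigma$ so that $\tfrac12aN(\sigma/2)^d=k+1$. The lower bound on $N\sigma^d$ holds when $k$ is at least a large constant times $\log N$. By (E.1), every listed neighbor is within distance $\sigma$, and so

$$
|B_r(v)|=O\big(N(r\sigma)^d\big)=O(kr^d).
$$

If this choice gives $\sigma>1$, then $k=\Omega(N)$ and the bound is immediate.

**Noisy kernels.** Let $\mathbf x_i$ be any points with $\|\mathbf x_i-\mathbf y_i\|\le\sigma/4$. Suppose that $K_{ij}\in[0,1]$ is at least a constant $c_0>0$ when $\|\mathbf x_i-\mathbf x_j\|\le\sigma$, and vanishes when this distance exceeds $\Lambda\sigma$ for a constant $\Lambda$. A truncated Gaussian kernel has these properties.

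By (E.1), every row sum is at least $\mathcal N:=\tfrac12c_0aN(\sigma/2)^d$. The row-normalized matrix $P$ thus has entries at most $1/\mathcal N$. If $j\in B_r(i)$, then $\|\mathbf y_j-\mathbf y_i\|\le(\Lambda+1)r\sigma$, which gives $|B_r(i)|=O(\mathcal Nr^d)$. These are the hypotheses of Theorem IV.1. For a kernel stored in fixed precision, take $H$ to be a common multiple of all possible row sums, expressed in units of that precision.

### 2. Curvature

Take points at mutual distance at least $h$ on a complete Riemannian $d$-manifold with $\mathrm{Ric}\ge-(d-1)\kappa^2$, where $\kappa\ge0$. Suppose that listed neighbors are within distance $\Lambda h$.

The open geodesic balls of radius $h/2$ around the points of $B_r(v)$ are disjoint. Let $u$ be the center of one with least volume. All of them lie within distance $\rho=2\Lambda rh+h/2$ of $u$.

The Bishop–Gromov inequality bounds the ratio of the volumes of concentric balls by the same ratio in the space of constant curvature $-\kappa^2$. In that space, a ball of radius $t$ has volume between $\omega_dt^d$ and $\omega_dt^de^{(d-1)\kappa t}$, where $\omega_d$ is the volume of the Euclidean unit ball. Therefore

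$$
|B_r(v)|\le(4\Lambda r+1)^d\,e^{(d-1)\kappa h(2\Lambda r+1/2)} .
$$

For the hyperbolic example, take a maximal $1$-separated set containing the center of a hyperbolic disc of radius $\rho$. List all pairs at distance at most $3$. The lists have bounded length by packing. Unit balls around the points cover the disc, so there are $e^{\Omega(\rho)}$ points.

To reach any of them from the center, divide the radial geodesic into pieces of length at most one, and replace each division point by a net point within distance one. Consecutive net points are equal or listed neighbors. The path has $O(\rho)$ steps, so this family has $\mathcal V(r)=e^{\Omega(r)}$.
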